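# Multi-Scale Secluded Partitions Beyond the Rogers Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few cells of a radius-one partition of $\mathbb R^d$ a small ball must meet. Ghentiyala, Kamath, Kumar and Manurangsi [GKKM26] showed that every norm admits a single partition in which, for all $\ell\in[d]$, each ball of radius $1/\ell$ meets $O(d\log d\cdot e^{d/\ell})$ cells. For every norm, we construct a partition with
$$O\big(d\,(1+1/\ell)^d\cdot\min\{\log^2(2d/\ell),\ \log d\}\big)$$
cells per ball. At $\ell=d$ this is $O(d)$, which is optimal in every norm. For the Euclidean norm we prove a lower bound of $e^{-3}\,\ell\,(1+1/\ell)^d$, which matches the construction up to a factor depending only on $d/\ell$.

As an application, we obtain a (computationally inefficient) $\varepsilon$-differentially private mechanism for sensitivity-one functions in any norm. It has expected error $O(d/\varepsilon)$ and uses $\log_2 d+O(1)$ random bits in expectation.

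## 1 Introduction

A secluded partition rounds the points of $\mathbb R^d$ so that no point moves far and every small ball has few possible outputs. Canonne, Su and Vadhan [CSV25] connected these partitions to the number of random bits needed for differential privacy (DP). Essentially the same objects are studied as sparse partitions [Fil20] and as consistent hashing [CFJ+22].

**Definition 1.1** ([WDPRV22, GKKM26]). Fix a norm on $\mathbb R^d$. A partition is *$(k,\gamma)$-secluded* if each cell lies within distance $1$ of one of its own points, and each closed ball of radius $\gamma$ meets at most $k$ cells. We call $k$ the *degree* and $\gamma$ the *tolerance*. A *$k_d$-multi-scale secluded partition* ($k_d$-MSSP) is a partition that is $(k_d(\ell),1/\ell)$-secluded for all $\ell\in[d]$.

The mechanism of [GKKM26] rests on their Theorem 3.2, which gives an MSSP with $k_d(\ell)=O(d\log d\cdot e^{d/\ell})$ in every norm. Filtser [Fil20] had earlier obtained a multi-scale bound of the form $\tilde O(d)\,2^{O(d/\ell)}$ in doubling dimension $d$. In the other direction, Lebesgue's covering theorem gives $k\ge d+1$, and the Brunn–Minkowski inequality gives $k\ge(1+\gamma)^d$ ([WDPRV23]; see also [Fil20]).

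The factor $d\log d$ is Rogers' bound on covering density [Rog57]. The proof in [GKKM26] covers space by unit balls and counts the centers near each point. A recent preprint [OAI26] gives norms in which every such covering has density $\Omega(d\log d)$, so a better covering cannot improve that count in general. This raises the following question.

> *How much of the factor $d\log d$ is inherent to secluded partitions?*

### 1.1 Our Results

We show that the logarithm disappears at fine scales, in every norm. Throughout, $d\ge2$, implied constants are absolute, and
$$\kappa(\gamma):=\min\{\ln^2(2+\gamma d),\ \ln d\}.$$

**Theorem 1.2.** For every norm on $\mathbb R^d$ there is a single partition that is $\big(O(d\,(1+\gamma)^d\kappa(\gamma)),\gamma\big)$-secluded for all $\gamma\in(0,1]$.

In particular, degree $O(d)$ is possible at tolerance $1/d$. This was known for $\ell_\infty$, where degree $d+1$ is possible [WDPRV22]. To our knowledge it is new even for the Euclidean norm.

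We next show that, in the Euclidean norm, the Lebesgue and Brunn–Minkowski bounds nearly multiply.

**Theorem 1.3.** Let $1/d\le\gamma\le1$. Every $(k,\gamma)$-secluded partition for the Euclidean norm satisfies
$$k\ \ge\ e^{-3}\,\gamma^{-1}(1+\gamma)^d .$$

With $t=\gamma d$, the two theorems differ by a factor $O(t\ln^2(2+t))$, whatever the dimension. They determine the Euclidean trade-off all the way down to linear degree.

**Corollary 1.4.** There is a constant $C$ such that, for $Cd\le k\le2^d$, the supremum $\gamma^*$ of the tolerances achievable with degree $k$ in the Euclidean norm satisfies
$$d\ln(1+\gamma^*)=\ln(k/d)\pm O(\ln\ln(k/d)).$$
In particular, $\gamma^*=\Theta(\log(k/d)/d)$.

Finally, we return to privacy. For $d$ counting queries, [CSV25] use $\log_2d+O(1)$ random bits at a polynomially larger than optimal error. The mechanism of [GKKM26] uses $O(\log d)$ bits at $\ell_\infty$-error $O(d/\varepsilon)$, which is optimal [HT10, SU16]. Our construction achieves both.

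**Theorem 1.5.** Let $\varepsilon>0$, and let $f:\mathcal X^*\to\mathbb R^d$ have sensitivity at most $1$ in some norm. There is an $\varepsilon$-DP mechanism with expected error $O(d/\varepsilon)$ in that norm and randomness complexity $\log_2d+O(1)$.

We make no claim about running time. For counting queries on datasets of unbounded size, Proposition 5.1 shows that the bit count is optimal up to an additive constant when $\varepsilon\le1/\sqrt d$. The same holds for all $\varepsilon\le1$ among mechanisms that see the dataset only through $f$.

### 1.2 Technical Overview

**A coarser net.** Scatter unit balls at random with density $O(d)$. A fixed point is then undercovered or overcrowded with probability $e^{-\Omega(d)}$. Rogers' logarithm pays for a union bound over a net of size $d^{O(d)}$.

We instead measure distance by how much two translates of the unit ball overlap. This gives a second norm, whose unit ball is a convolution body [Sch92]; see [Nao21] for related ideas in random partitions. We trim the balls slightly and average exponential moments, as in PAC-Bayesian bounds [Cat07]. One event of probability $1-e^{-\Omega(d)}$ then controls a whole unit ball of the new norm. Moreover, these events decorrelate exponentially fast in the same norm.

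**Patching.** Failures still occur, so we take $O(\log d)$ independent copies of the process, called colors. Each point uses a color that works there. The difficulty is to ensure that a small ball sees only $O(1)$ colors. We organize failures into a hierarchy of isolated islands, an idea from fault tolerance [Gác01, BH13]. We then draw the boundary of each large patch so that it avoids the smaller patches on both sides.

**The lower bound.** Averaging the representatives of nearby cells gives a continuous map at bounded distance from the identity. Its Jacobian determinant cannot be uniformly smaller than $1$. We choose the weights so that each nearby cell adds only $O((1+\gamma)^{-d})$ to a bound on the log-determinant that starts at $-\Omega(1/\gamma)$.

## 2 Preliminaries

### 2.1 Convex Geometry

Let $K$ be the closed unit ball of the given norm $\|\cdot\|_K$, and normalize volume so that $\operatorname{vol}K=1$. We use the standard packing bound: in any norm, a subset of a ball of radius $R$ with pairwise distances greater than $r$ has at most $(1+2R/r)^d$ points. A maximal such set is an $r$-net. By lifting, the same holds on a flat torus.

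The function $g(v):=\operatorname{vol}(K\cap(K+v))$ is even and continuous, and it is log-concave by Prékopa's theorem. Hence
$$B:=\{v: g(v)\ge e^{-1/20}\}\subseteq 2K$$
is the unit ball of a norm $\|\cdot\|_B$.

**Lemma 2.1.** For all $v\in\mathbb R^d$:

(a) $\|v\|_B\le20d\,\|v\|_K$;

(b) if $\|v\|_B\le2$, then $g(v)\ge0.9$;

(c) $g(v)\le e^{(1-\|v\|_B)/20}$.

*Proof.* (a) Suppose $\|v\|_K\le1/(20d)$. Then $K\cap(K+v)\supseteq v/2+(1-\frac1{40d})K$, so $g(v)\ge39/40$ and $v\in B$.

(b) The function $1-g(v)=\operatorname{vol}(K\setminus(K+v))$ is subadditive, and $1-g(v/2)\le1/20$.

(c) This is trivial if $s:=\|v\|_B\le1$. Otherwise, log-concavity and $g(0)=1$ give $g(v)\le g(v/s)^s=e^{-s/20}$. ∎

### 2.2 Poisson Processes

Let $Y$ be a Poisson process of intensity $\lambda$ on a finite measure space, and let $\psi$ be bounded and measurable. Then
$$\mathbb E\exp\Big(\sum_{y\in Y}\psi(y)\Big)=\exp\Big(\lambda\int(e^\psi-1)\Big).\tag{1}$$
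A Poisson variable of mean $\mu$ is at least $m>\mu$ with probability at most $(e\mu/m)^m$.

### 2.3 Differential Privacy

A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]$ for all events $E$ and neighboring datasets $X,X'$. The *sensitivity* of $f$ is the supremum of $\|f(X)-f(X')\|$ over neighbors. The *randomness complexity* of $\mathcal M$ is the supremum over $X$ of the expected number of fair bits it reads. As in [GKKM26], arbitrary decision trees are allowed. The least expected number of bits needed to sample a discrete distribution of entropy $H$ lies in $[H,H+2]$ [KY76].

## 3 Multi-Scale Secluded Partitions for Any Norm

We prove a slightly stronger statement about covers, which we will also use for the mechanism.

**Theorem 3.1.** For every norm $\|\cdot\|_K$ there are a countable set $Y^*\subset\mathbb R^d$ and sets $U_y$ with $y\in U_y\subseteq y+K$, for $y\in Y^*$, such that:

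1. every point lies in $U_y$ for at least $d$ indices $y$;
2. every ball of radius $\gamma\in(0,1]$ meets $U_y$ for $O(d(1+\gamma)^d\kappa(\gamma))$ indices $y$.

Theorem 1.2 follows at once. Assign each $y\in Y^*$ to itself, and assign every other point $x$ to some $y$ with $x\in U_y$.

**Setup.** By Auerbach's lemma, we may choose coordinates in which $\|x\|_\infty\le\|x\|_K\le\|x\|_1$. We work on the torus $\mathbb T=\mathbb R^d/20\mathbb Z^d$. If two sets have $K$-diameter below $10$, then each projects injectively, and at most one lattice translate of the second meets the first. Their intersection can therefore be computed in $\mathbb R^d$.

Let $\delta$ be the metric on $\mathbb T$ induced by $\|\cdot\|_B$. The torus has $K$-diameter at most $10d$, and hence $\delta$-diameter at most $200d^2$. Fix a maximal set $\mathcal N\subset\mathbb T$ with pairwise $\delta$-distances greater than $1$. Then $|\mathcal N|\le(401d^2)^d$.

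Let $\lambda=Ad$, where $A\ge20$ is a large absolute constant chosen in Lemma 3.4.

### 3.1 A Single Color

Let $Y$ be a Poisson process of intensity $\lambda$ on $\mathbb T$. In this subsection, $v$ is uniform in $B$. Define the trimmed ball
$$K':=\{z:\Pr_v[z+v\in K]>1/2\}.$$
If $z\in K'$, then by the symmetry of $B$ some $v$ has both $z+v$ and $z-v$ in $K$. Thus $K'\subseteq K$.

Call $x\in\mathbb T$ *regular* for $Y$ if both of the following hold.

* **(R1)** At least $\lambda/10$ points $y\in Y$ satisfy $x\in y+K'$.
* **(R2)** For all $\gamma\in(0,1]$, every ball $z+\gamma K$ containing $x$ meets $y+K'$ for at most $17\lambda(1+\gamma)^d$ points $y\in Y$.

We certify regularity with random test functions. Put $R_0=2$, and $R_j=42j$ for $j\in[d]$. A *test at $a\in\mathcal N$* is obtained by choosing $j\in\{0,\dots,d\}$ uniformly, then $u\in R_jB$ uniformly, and taking $\psi_{j,u}$, where
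$$\psi_{0,u}=\mathbf 1_{a+K}\cdot(1-2\cdot\mathbf 1_{a+u+K}),\qquad \psi_{j,u}=e^{-2j/3}\,\mathbf 1_{a+u+e^{j/d}K}\quad(j\ge1).$$
Define
$$Z(\psi):=\exp\Big(\sum_{y\in Y}\psi(y)-\lambda\int(e^\psi-1)\Big),\qquad Z_a:=\mathbb E_{j,u}\,Z(\psi_{j,u}).$$
We call $a$ an *alarm* for $Y$ if $Z_a\ge e^{\lambda/5}$.

**Lemma 3.2.** If $a$ is not an alarm, then every $x$ with $\delta(x,a)\le1$ is regular.

*Proof.* Suppose $w+B\subseteq R_jB$. Restricting the average to this $j$ and to $u\in w+B$, and applying Jensen's inequality and $d+1\le e^d$, gives
$$\ln Z_a\ \ge\ \mathbb E_v\ln Z(\psi_{j,w+v})-d(1+\ln R_j).\tag{2}$$

(i) *Suppose (R1) fails at $x=a+w$, where $w\in B$.* We have
$$\mathbb E_v\,\psi_{0,w+v}(y)=\mathbf 1_{a+K}(y)\big(1-2\Pr_v[x-y+v\in K]\big).$$
This is always at least $-1$, and it is nonnegative unless $x\in y+K'$. Its sum over $Y$ is therefore at least $-\lambda/10$. By Lemma 2.1(b), every $u\in2B$ satisfies
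$$\int(e^{\psi_{0,u}}-1)\le0.1(e-1)-0.9(1-e^{-1})\le-0.39 .$$
So (2) gives $\ln Z_a\ge0.29\lambda-1.7d\ge\lambda/5$.

(ii) *Suppose (R2) fails for a ball $z+\gamma K$ containing $x$.* Let $j\in[d]$ be least with $(1+\gamma)^d\le e^j$. Then $e^j\le e(1+\gamma)^d$ and $\gamma\le2j/d$. By Lemma 2.1(a), $z=a+w$ with $\|w\|_B\le1+40j$, so $w+B\subseteq R_jB$.

The ball meets $y+K'$ for at least $6\lambda e^j$ points $y$. For each of them, the definition of $K'$ gives $\Pr_v[y\in z+v+(1+\gamma)K]>1/2$. Hence
$$\mathbb E_v\sum_{y\in Y}\psi_{j,w+v}(y)\ge3\lambda e^{j/3}.$$
Also $\int(e^{\psi_{j,u}}-1)\le2\int\psi_{j,u}=2e^{j/3}$, and $1+\ln R_j\le4+j\le4e^{j/3}$. So (2) gives $\ln Z_a\ge(\lambda-4d)e^{j/3}\ge\lambda/5$. ∎

Next, tests at distant points barely overlap.

**Lemma 3.3.** If $\psi,\psi'$ are tests at $a,a'$, then $\int|\psi\psi'|\le2e^{-\delta(a,a')/600}$.

*Proof.* Write $D=\delta(a,a')$. For every type $j$, including $j=0$, we have $|\psi|=e^{-2j/3}\mathbf 1_{b+e^{j/d}K}$ for some $b$ with $\delta(a,b)\le42j$. Define $j',b'$ likewise, and assume $j'\le j$.

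If $j\ge D/200$, then $\int|\psi\psi'|\le e^{-2j/3}e^{j'/3}\le e^{-D/600}$.

Otherwise $\delta(b,b')\ge D-84j\ge0.58D$. The two supports lie in the translates of $e^{j/d}K$ by $b$ and $b'$. Since $e^{j/d}\le e$, Lemma 2.1(c) bounds the volume of their intersection by
$$e^j\exp\big((1-0.58D/e)/20\big)\le2e^{j-D/100}.$$
Therefore $\int|\psi\psi'|\le2e^{j/3-D/100}\le2e^{-D/600}$. ∎

### 3.2 A Hierarchy of Failures

Choose an integer $N\ge0$ with $\ln d\le2^N\le2\ln d$. Consider the binary tree of strings of length at most $N$, in which $\sigma$ has *height* $N-|\sigma|$. Its leaves are the *colors*. For each color $c$, let $Y_c$ be an independent copy of $Y$, and let $E_c\subseteq\mathcal N$ be its set of alarms.

Set $L_0=10^6$ and $L_{n+1}=L_n^{3/2}$, so that $L_{n+1}\ge1000L_n$. For a node $\sigma$ of height $n+1$, let $E_\sigma$ consist of those $a\in E_{\sigma0}$ for which some $a'$ with $\delta(a,a')\le100L_n$ satisfies
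$$\big(a'\in E_{\sigma0}\ \text{ and }\ \delta(a,a')>L_n\big)\qquad\text{or}\qquad a'\in E_{\sigma1}.\tag{3}$$
Think of $\sigma0$ as the default and $\sigma1$ as the backup. A failure of the default is passed upward unless it is isolated and the backup works nearby.

**Lemma 3.4.** If $A$ is large enough, then $E_{\rm root}=\emptyset$ with probability greater than $1/2$.

*Proof.* We first define *witnesses*. These are lists of (color, point) pairs, and they do not depend on the processes. The only witness for $(c,a)$, where $c$ is a leaf, is that pair itself. For $\sigma$ of height $n+1$, a witness for $(\sigma,a)$ joins a witness for $(\sigma0,a)$ to one of the following:

* a witness for $(\sigma0,a')$, where $L_n<\delta(a,a')\le100L_n$;
* a witness for $(\sigma1,a')$, where $\delta(a,a')\le100L_n$.

If $a\in E_\sigma$, then some witness $(c_i,a_i)_i$ for $(\sigma,a)$ *occurs*, meaning that $a_i\in E_{c_i}$ for all $i$.

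*Counting witnesses.* Let $W_n$ be the largest number of witnesses for a pair of height $n$. Then $W_0=1$, and the packing bound gives $W_{n+1}\le2(201L_n)^dW_n^2$. Hence
$$\ln W_N\le d\,2^N\sum_{n\ge0}2^{-n-1}\ln(402L_n)=:C_1d\,2^N.$$
The series converges because $\ln L_n=(3/2)^n\ln L_0$, and $C_1$ does not depend on $A$.

*The probability of one witness.* Fix a witness $(c_i,a_i)_{i\le2^N}$ for the root, and fix a test $\psi_i$ at each $a_i$. View all the processes as one Poisson process on $\mathbb T\times\{0,1\}^N$, with $\psi_i$ supported on the copy of $\mathbb T$ indexed by $c_i$.

Consider a step that joins two witnesses of height $n$. The points of each half lie within $100\sum_{m<n}L_m\le L_n/4$ of its base point. So either the halves use disjoint sets of colors, or their points are at least $L_n/2$ apart.

Let $\Psi,\Psi'$ be the sums of the tests in the two halves. Both are bounded by $2^n$ in absolute value. Lemma 3.3 and the inequality $|e^s-1|\le|s|e^{|s|}$ give
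$$\Big|\int(e^\Psi-1)(e^{\Psi'}-1)\Big|\le e^{2^{n+1}}\cdot4^n\cdot2e^{-L_n/1200}\le\frac1{10}.$$
Now apply the identity
$$e^{\Psi+\Psi'}-1=(e^\Psi-1)+(e^{\Psi'}-1)+(e^\Psi-1)(e^{\Psi'}-1)$$
at each of the $2^N-1$ joining steps. Together with (1), it yields
$$\mathbb E\prod_iZ(\psi_i)=\exp\Big(\lambda\int\big(e^{\sum_i\psi_i}-1\big)-\lambda\sum_i\int(e^{\psi_i}-1)\Big)\le e^{\lambda2^N/10}.$$
Averaging over independent choices of the tests gives the same bound for $\mathbb E\prod_iZ_{a_i}$, where the $i$th factor is computed from $Y_{c_i}$. If the witness occurs, this product is at least $e^{\lambda2^N/5}$. By Markov's inequality, it occurs with probability at most $e^{-\lambda2^N/10}$.

A union bound gives
$$\Pr[E_{\rm root}\neq\emptyset]\le(401d^2)^d\exp\big((C_1-A/10)\,d\,2^N\big).$$
Since $2^N\ge\ln d$, this is below $1/2$ for a large absolute constant $A$. ∎

### 3.3 Patching the Colors

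The next step is deterministic. All distances in it refer to $\delta$.

**Lemma 3.5.** If $E_{\rm root}=\emptyset$, then there is a coloring $\chi:\mathcal N\to\{0,1\}^N$ such that:

1. $a\notin E_{\chi(a)}$ for all $a\in\mathcal N$;
2. for every $n\ge0$, each set of diameter at most $L_n$ receives at most $2^{n+1}$ colors.

*Proof.* **Guards.** Let $\sigma$ have height $n+1$, and put $I_\sigma=E_{\sigma0}\setminus E_\sigma$. By (3), two points of $I_\sigma$ are at distance either at most $L_n$ or more than $100L_n$. Also, every point of $I_\sigma$ is at distance more than $100L_n$ from $E_{\sigma1}$.

Choose a maximal subset of $I_\sigma$ with pairwise distances greater than $L_n$. The closed balls in $\mathcal N$ of radius $3L_n$ around its points are the *guards* of $\sigma$, and we say they have *order* $n$. Each has diameter at most $6L_n$, and distinct guards of $\sigma$ are more than $94L_n$ apart.

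Let $\mathcal G_\sigma$ be the family of guards of all internal nodes of the form $\sigma b0^i$, with $b\in\{0,1\}$ and $i\ge0$. For each $m<n$, its guards of order $m$ come from just two nodes. A *chain* is a sequence of guards from $\mathcal G_\sigma$ in which consecutive guards intersect. It joins each point of its first guard to each point of its last.

**Chains are short.** We claim that for $m\le n$, two points joined by a chain of guards of order less than $m$ are within distance $L_m$. This is vacuous for $m=0$.

Assume the claim for some $m<n$, and take a chain of guards of order at most $m$. We may assume that no guard repeats. Suppose the chain has three guards of order $m$, and take three that are consecutive among the guards of that order. By the induction hypothesis, they are pairwise within distance $L_m+6L_m+L_m$. Two of them belong to the same node, which is a contradiction.

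So the chain has at most two guards of order $m$. The points it joins are then within distance $3L_m+12L_m\le L_{m+1}$, which proves the claim.

**The coloring.** Let $S_\sigma$ consist of $I_\sigma$ and all points joined to $I_\sigma$ by a chain. By the claim, every point of $S_\sigma$ is within $L_n$ of $I_\sigma$, and hence within $2L_n$ of the center of a guard of $\sigma$. We obtain three properties:

* **(S1)** $I_\sigma\subseteq S_\sigma$ and $S_\sigma\cap E_{\sigma1}=\emptyset$.
* **(S2)** Every subset of $\mathcal N$ of diameter at most $L_n$ that meets $S_\sigma$ lies in a guard of $\sigma$.
* **(S3)** Every guard in $\mathcal G_\sigma$ is either contained in $S_\sigma$ or disjoint from it.

To color $a$, walk down from the root. At $\sigma$, move to $\sigma1$ if $a\in S_\sigma$, and to $\sigma0$ otherwise. Let $\chi(a)$ be the leaf reached. The condition $a\notin E_\sigma$ holds at the root, and by (S1) each step preserves it. This proves item 1.

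For item 2, let $T\subseteq\mathcal N$ be nonempty with diameter at most $L_n$. Let $\sigma$ be the lowest node visited by the walks of all points of $T$. If $\sigma$ has height at most $n$, then $T$ receives at most $2^n$ colors.

Otherwise, $T$ meets both $S_\sigma$ and its complement. Consider any node $\tau=\sigma b0^i$ of height at least $n+1$. If $T$ met $S_\tau$, then by (S2) it would lie in a guard of $\tau$. That guard belongs to $\mathcal G_\sigma$, contradicting (S3). So every walk from $T$ passes through one of the two nodes $\sigma b0^i$ of height $n$. These have $2^{n+1}$ leaves in total. ∎

### 3.4 Proof of Theorem 3.1

We first bound the number of centers in a ball. Take a $1/4$-net of $\mathbb T$ in the $K$-distance, of size at most $(81d)^d$. For $s\in\{1/2,1\}$, the number of points of $\bigcup_cY_c$ within $K$-distance $s+1/4$ of a given net point is Poisson, with mean at most
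$$2Ad\ln d\cdot(s+1/4)^d\le C_2(s+1/2)^d$$
for an absolute constant $C_2\ge1$. It exceeds $81eC_2\,d\,(s+1/2)^d$ with probability at most $(81d)^{-2d}$.

Take a union bound, and use $s=1/2$ for $\gamma\le1/2$ and $s=1$ otherwise. With probability greater than $1/2$, every ball of radius $\gamma\le1$ then contains $O(d(1+\gamma)^d)$ centers. Fix an outcome in which this holds, the centers are distinct, and $E_{\rm root}=\emptyset$.

Extend the coloring of Lemma 3.5 to $\mathbb T$ by giving each point the color of a $\delta$-nearest point of $\mathcal N$. By Lemma 3.2, every $x$ is regular for $Y_{\chi(x)}$. For $y\in Y_c$, put
$$U_y:=\{y\}\cup\{x\in y+K':\chi(x)=c\}.$$
By (R1), every point lies in at least $\lambda/10\ge d$ of these sets.

Now fix a ball $z+\gamma K$. Its colors come from a subset of $\mathcal N$ of $\delta$-diameter at most $40\gamma d+2$. The least $n$ with $L_n\ge40\gamma d+2$ satisfies
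$$2^n\le(3/2)^{2n}=O(\ln^2(2+\gamma d)).$$
There are also at most $2\ln d$ colors in total. So $O(\kappa(\gamma))$ colors appear on the ball. By (R2), each of them accounts for at most $17\lambda(1+\gamma)^d$ sets. The centers lying in the ball account for $O(d(1+\gamma)^d)$ more.

Finally, lift the centers and their sets periodically to $\mathbb R^d$. A ball of radius at most $1$ meets at most one lift of each set, so both properties persist. ∎

## 4 Lower Bound for the Euclidean Norm

In this section $\|\cdot\|$ is the Euclidean norm.

### 4.1 A Determinant Inequality

Let $\Phi(h)=h$ for $0\le h\le1$, and $\Phi(h)=1+\ln h$ for $h\ge1$. This function is concave and increasing, and $1+\ln h\le\Phi(h)\le h$. The following is a case of Rotfel'd's inequality, and we include a proof.

**Lemma 4.1.** Let $h_i>0$, and let $p_i,q_i\in\mathbb R^n$ satisfy $\|p_i\|\|q_i\|\le1$. Then
$$\Big|\det\sum_ih_ip_iq_i^{\mathsf T}\Big|\le\exp\Big(\sum_i\Phi(h_i)-n\Big).$$

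*Proof.* After rescaling, we may assume $\|p_i\|,\|q_i\|\le1$. Let $U$ and $V$ have columns $\sqrt{h_i}\,p_i$ and $\sqrt{h_i}\,q_i$. The Cauchy–Binet formula and Cauchy–Schwarz give $\det(UV^{\mathsf T})^2\le\det(UU^{\mathsf T})\det(VV^{\mathsf T})$. We may assume that both factors are positive.

The eigenvalues of $UU^{\mathsf T}$ are the nonzero eigenvalues of $U^{\mathsf T}U$. Each diagonal entry of $U^{\mathsf T}U$ is an average of its eigenvalues, with doubly stochastic weights. So by concavity,
$$n+\ln\det(UU^{\mathsf T})\le\operatorname{tr}\Phi(U^{\mathsf T}U)\le\sum_i\Phi\big((U^{\mathsf T}U)_{ii}\big)\le\sum_i\Phi(h_i).$$
The same bound holds for $V$. ∎

### 4.2 Proof of Theorem 1.3

Fix a $(k,\gamma)$-secluded partition. It is locally finite, and hence countable. For each cell $P$, choose a point $y_P$ such that $P$ lies within distance $1$ of $y_P$. Put
$$\Delta_P(x)=\inf_{z\in P}\|x-z\|,\qquad s_P=\ln(1+\Delta_P),\qquad\Gamma=\ln(1+\gamma).$$

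**The weights.** Let $\phi(r)=1-\ln r$ for $0<r\le1$, and $\phi(r)=e^{1-r}$ for $r\ge1$. This function is $C^1$ and strictly decreasing. It is chosen so that
$$\Phi(-\phi'(r))=\phi(r).\tag{4}$$
Fix $\beta\ge1/\Gamma$, and set $\theta=\phi(\beta\Gamma)=e^{1-\beta\Gamma}$. Define $u(x)>0$ and weights $w_P(x)$ by
$$w_P(x)=\big(\phi(\beta s_P(x)+u(x))-\theta\big)_+,\qquad\sum_Pw_P(x)=d .$$

Only cells with $\Delta_P(x)<\gamma$ can have positive weight, and there are at most $k$ of them. As a function of $u$, the sum is continuous, and it is strictly decreasing while positive. It tends to $\infty$ as $u\to0$ and vanishes at $u=\beta\Gamma$. So $u(x)$ exists and is unique.

Each $s_P$ is $1$-Lipschitz, so monotonicity shows that $u$ is $\beta$-Lipschitz. Consequently
$$F(x):=\frac1d\sum_Pw_P(x)\,y_P$$
is locally Lipschitz, and $\|F(x)-x\|\le2$.

**The Jacobian is large somewhere.** If $\|p\|\le R-2$, then $x\mapsto x-F(x)+p$ maps the ball of radius $R$ about the origin into itself. By Brouwer's theorem, the image of that ball under $F$ contains the ball of radius $R-2$. The area formula, with $R\to\infty$, gives
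$$\operatorname*{ess\,sup}_x|\det DF(x)|\ge1.\tag{5}$$

**The Jacobian is small almost everywhere.** By Rademacher's theorem, almost every $x$ is a point of differentiability of $u$ and of all the $s_P$ and $w_P$. Fix such an $x$. If $w_P(x)=0$ then $\nabla w_P(x)=0$, so all sums below range over the cells of positive weight. Put
$$h_P=-\phi'(\beta s_P(x)+u(x)),\quad h=\sum_Ph_P,\quad z_P=x-y_P,\quad\xi_P=\nabla s_P(x).$$
Then $\|z_P\|\le1+\Delta_P(x)$ and $\|\xi_P\|\le1/(1+\Delta_P(x))$. By (4), $\Phi(h_P)=w_P(x)+\theta$, and so
$$h\ge d\qquad\text{and}\qquad\sum_P\Phi(h_P)\le d+k\theta.\tag{6}$$

We have $\nabla w_P=-h_P(\beta\xi_P+\nabla u)$, and these gradients sum to zero. Hence $\nabla u=-\beta\bar\xi$, where $\bar\xi=h^{-1}\sum_Ph_P\xi_P$, and
$$DF(x)=\frac\beta d\,J,\qquad J:=\sum_Ph_P\,z_P(\xi_P-\bar\xi)^{\mathsf T}.$$
The vectors $h_P(\xi_P-\bar\xi)$ sum to zero, so $J$ has rank at most $k-1$. With (5), this already gives $k\ge d+1$.

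To remove the centering, we pass to $\mathbb R^{d+1}$. Let
$$p_P=\Big(\frac1{\sqrt d},\,z_P\Big),\qquad q_P=\Big(\frac1{(1+\gamma)\sqrt d},\,\xi_P\Big),\qquad M=\sum_Ph_Pp_Pq_P^{\mathsf T}.$$
Since $1\le1+\Delta_P(x)\le1+\gamma$, we have $\|p_P\|\|q_P\|\le1+1/d$. The top left entry of $M$ is $h/(d(1+\gamma))$, and its Schur complement is $J$. Lemma 4.1 and (6) therefore give
$$|\det J|\le(1+\gamma)|\det M|\le(1+\gamma)(1+1/d)^{d+1}e^{k\theta-1}\le e^{\Gamma+1/d+k\theta}.$$
Combining this with (5), we obtain
$$k\theta\ \ge\ d\ln(d/\beta)-\Gamma-1/d.\tag{7}$$

**Choosing $\beta$.** If $d\Gamma<3$, then $e^{-3}\gamma^{-1}(1+\gamma)^d<1/\gamma\le d<k$, and we are done.

Otherwise $d\ge5$, and we take $\beta=d-2/\Gamma\ge1/\Gamma$. Then $\theta=e^3(1+\gamma)^{-d}$ and $d\ln(d/\beta)\ge d-\beta=2/\Gamma$. Moreover, $\Gamma+1/d<1<1/\Gamma$. So (7) gives $k\theta\ge1/\Gamma\ge1/\gamma$, as required. ∎

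*Proof of Corollary 1.4.* The bound $(1+\gamma)^d\le k\le2^d$ of [WDPRV23, Corollary 1.6] forces $\gamma\le1$. Put $s=d\ln(1+\gamma)$, so that $s\le\gamma d\le2s$.

If tolerance $\gamma$ is achievable and $s\ge1$, then Theorem 1.3 gives $e^s/s\le2e^3k/d$. Hence $s\le\ln(k/d)+O(\ln\ln(k/d))$.

Conversely, take $s=\ln(k/d)-\ln\ln(k/d)$. Theorem 1.2 gives degree $O\big(k\ln^2(2+2s)/\ln(k/d)\big)$, which is at most $k$ once $C$ is large. ∎

## 5 Low Randomness Mechanism for Any Norm

### 5.1 Proof of Theorem 1.5

We follow [GKKM26] in running the exponential mechanism [MT07] with distances to sets as scores. We apply it to the cover of Theorem 3.1 instead of a partition. The $d$-fold covering property is what makes the leading constant equal to $1$.

Let $\rho=20d/\varepsilon$. On input $X$, put
$$t_y=d\cdot\inf_{z\in U_y}\|f(X)/\rho-z\|_K,$$
and output $\rho y$ with probability proportional to $e^{-10t_y}$.

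We first note that
$$|\{y:t_y<t\}|=O(d\,e^{4t})\qquad\text{for all }t>0.$$
For $t\le d$, Theorem 3.1 gives the stronger bound $O(de^{2t})$. For $t>d$, cover a ball of radius $t/d$ by $(1+2t/d)^d\le e^{2t}$ unit balls, each of which meets $O(de^{2d})$ sets.

Define $W=\sum_ye^{-10t_y}$ and $W'=\sum_ye^{-5t_y}$. Summing over the ranges $i\le t_y<i+1$ gives $W'=O(d)$. At least $d$ of the $t_y$ vanish, so $d\le W\le W'$. For the sampled index $y$, Jensen's inequality gives
$$5\,\mathbb E[t_y]\le\ln\mathbb E[e^{5t_y}]=\ln(W'/W)=O(1).$$

**Privacy.** Passing to a neighboring dataset changes each $10t_y$ by at most $10d/\rho=\varepsilon/2$. Each weight, and hence also $W$, changes by a factor of at most $e^{\varepsilon/2}$.

**Utility.** Since $U_y\subseteq y+K$, the expected error is at most $\rho(1+\mathbb E[t_y]/d)=O(d/\varepsilon)$.

**Randomness complexity.** The output entropy is
$$\log_2W+10\log_2e\cdot\mathbb E[t_y]=\log_2d+O(1).$$
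The Knuth–Yao sampler adds at most two bits. ∎

### 5.2 Optimality of the Bit Count

Canonne, Su and Vadhan [CSV25] use the geometry of rounding to prove a logarithmic lower bound for $\varepsilon\le1/d$. We combine this topological approach with a standard mutual-information bound (cf. [MMP+10]).

**Proposition 5.1.** Let $f(X)$ be the sum of the rows of $X\in(\{0,1\}^d)^*$, where neighbors differ by adding or removing one row. Let $\varepsilon\le1$. Let $\mathcal M$ be $\varepsilon$-DP with randomness complexity $b$, and suppose that $\alpha:=\sup_X\mathbb E\|\mathcal M(X)-f(X)\|_\infty$ is finite. Then
$$b\ge\log_2(d+1)-3d\varepsilon^2 .$$
If the law of $\mathcal M(X)$ depends only on $f(X)$, then also $b\ge\log_2(d+1)-\varepsilon\log_2e$.

*Proof.* Assume $b<\infty$, so that all output distributions are discrete. For $m\in\mathbb Z_{\ge0}^d$, let $X_m$ contain $m_i$ copies of the $i$th basis vector. For $z\in[0,\infty)^d$, obtain $G$ by rounding each coordinate of $z$ up or down, independently and without bias. Let $V=\mathcal M(X_G)$, and let $\mu_z$ be its law. Each $\mu_z(y)$ is continuous in $z$, and $\mathbb E\|V-z\|_\infty\le\alpha+1$.

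We claim that $H^*:=\sup_zH(\mu_z)$, which is at most $b+d$, is at least $\log_2(d+1)$. Fix $\eta\in(0,1)$, $R=(\alpha+1)/\eta$ and $0<q<2^{-H^*/(1-\eta)}$. The outputs at distance less than $R$ from $z$ have total mass at least $1-\eta$. One of them has mass greater than $q$, since otherwise $H(\mu_z)>H^*$.

So the relatively open sets $\{z:\|z-y\|_\infty<R,\ \mu_z(y)>q\}$ cover $[0,2R]^d$. None of them meets two opposite faces. By Lebesgue's covering theorem, some point lies in $d+1$ of them, and so $(d+1)q\le1$. Letting $q\uparrow2^{-H^*/(1-\eta)}$ and then $\eta\to0$ proves the claim.

Now $H(\mu_z)=H(V\mid G)+I(V;G)\le b+I(V;G)$. The output laws on neighboring datasets have relative entropy at most $\varepsilon(e^\varepsilon-1)\le2\varepsilon^2$ nats [DRV10]. Since the coordinates of $G$ are independent,
$$I(V;G)\le\sum_iI(V;G_i\mid G_{-i})\le3d\varepsilon^2\ \text{ bits}.$$
This proves the first bound.

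For the second, note that $G-\lfloor z\rfloor\in\{0,1\}^d$ is a single row. Given $G$, the law of $V$ is therefore the output law on a neighbor of $X_{\lfloor z\rfloor}$. Hence $I(V;G)\le\varepsilon\log_2e$. ∎

## 6 Conclusion and Open Questions

At tolerance $1/d$, the optimal degree of a secluded partition is $\Theta(d)$ in every norm. In the Euclidean norm, for $1\le t\le d$, the optimal degree at tolerance $t/d$ equals $d(1+t/d)^d$ times a factor between $\Omega(1/t)$ and $O(\ln^2(2+t))$. Several questions remain.

* What is the true order of this factor? Does it differ between single-scale and multi-scale partitions?
* Does the Euclidean norm admit degree exactly $d+1$ at tolerance $\Omega(1/d)$?
* Can the parameters of Theorem 1.2 be achieved by a Euclidean rounding function computable in polynomial time?

## AI Disclosure Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.
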